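# Fee Windows of Payment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the payment network creation game of Avarikioti, Scheuner and Wattenhofer, $N$ nodes open channels at the blockchain fee $F_B$, send $k$ payments to each other node, and forward payments at a fixed fee $f_0$. The central parameter is the price $\alpha=F_B/(kf_0)$. Between the clique ($\alpha\le1$) and the star ($\alpha$ linear in $N$), the known families of equilibria have been shown to be stable only in very thin windows of prices. We determine how wide such a window can be, over all networks, for pure Nash equilibria and prices that are above $1$ and $o(N)$.

A balanced complete bipartite graph whose two sides share the purchase of the channels is an equilibrium for all $2\le\alpha\le 5/2-9/N$. This ratio of $5/4$ is optimal: in our price range, no network is stable at two prices whose ratio exceeds $5/4+o(1)$. The example is also asymptotically unique. Finally, if the price rises within this range by a fixed factor above $5/4$, then reaching any new equilibrium requires opening or closing a constant fraction of the channels.

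## 1 Introduction

A payment channel is paid for on-chain and then used for a long time. Meanwhile the blockchain fee, the forwarding fee and the demand all change. Hence it matters not only whether a network is an equilibrium, but also over which range of fees it stays one.

Avarikioti, Scheuner and Wattenhofer [1] computed this range for several networks under homogeneous payments. In units of $F_B/k$, the star is an equilibrium for $f_0<2/(N-1)$ and the clique for $f_0>1$. In between they found a family of complete bipartite graphs in which the smaller side opens all channels. Each of these is an equilibrium in a window of width only $O(1/N)$, and the family ends at $f_0=1/2+O(1/N)$. The later analysis of Avarikioti, Heimbach, Wang and Wattenhofer [2] gives equally thin windows for these graphs.

In terms of the price $\alpha=F_B/(kf_0)$, the endpoints of such a window have ratio $1+O(\alpha/N)$. So for $\alpha=o(N)$, a vanishing relative change of the blockchain fee destroys the equilibrium. We ask whether this is a feature of those examples or of the game.

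**Our Contributions.** We keep the assumptions of [1] (homogeneous payments, a fixed fee, unlimited capital) and study pure Nash equilibria.

First, we show that windows of constant width exist. For $r\ge2$ and $N\ge2r$, the balanced complete $r$-partite graph in which every node buys about half of its channels is an equilibrium whenever
$$\frac r{r-1}\le\alpha\le\frac{2r+1}{2r-2}-\frac9N$$
(Theorem 1). For $r=2$ this is the fee window from $2/5+O(1/N)$ to $1/2$, which is wider by a factor of order $N$ than the bipartite windows of [1, 2].

Our main result is the matching bound for arbitrary networks. If a network is stable at two prices $1<\alpha\le\beta=o(N)$, even with different channel owners at the two prices, then
$$\beta\le(1+o(1))\cdot\min\left\{\tfrac54\alpha,\ \alpha+1,\ 2\alpha-1\right\}$$
(Theorem 2). The best possible ratio is therefore asymptotically $5/4$. It is approached only when $\alpha\to2$, and only by networks within $o(N^2)$ edges of the balanced complete bipartite graph (Theorem 3).

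The bound persists if a small part of the network is rebuilt. Fix $\eta\in(0,1]$ and let the price rise, within the same range, by a factor of at least $5/4+\eta$. Then every new equilibrium differs from the old one in an $\Omega(\eta^2)$ fraction of the channels (Corollary 2).

Neither restriction on the prices can be dropped. The clique is stable for all $\alpha<1$, and the star for all $\alpha>(N-1)/2$.

## 2 Model

We recall the fixed-fee game of [1] with the homogeneous payment scenario.

*Channels & fees.* The $N$ nodes simultaneously choose the sets $\mu_u$ of other nodes to which they open channels. The node that opens a channel *owns* it and pays $F_B$. Channels have unlimited capital and work in both directions, so they form an undirected graph $G$ with edge set $E$.

Every node sends $k\ge1$ payments to every other node. A sender pays $f_0$ to each intermediate node of a shortest path, and the payments of a pair are split evenly among its shortest paths, as in the calculations of [1]. If no path costs less than $F_B$, the payment is made on-chain at cost $F_B$.

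*Cost Function.* We divide all costs by $kf_0$ and call $\alpha=F_B/(kf_0)$ the *price*. An ordered pair $(s,t)$ is *routed* if $\operatorname{dist}(s,t)-1<k\alpha$. The cost of node $u$ is
$$\alpha|\mu_u|+\sum_{v\ne u}\min\{\operatorname{dist}(u,v)-1,\ k\alpha\}-B_u .$$
The revenue $B_u$ is the sum, over all routed pairs $(s,t)$ with $s,t\neq u$, of the fraction of shortest $s$–$t$ paths that pass through $u$.

From now on all prices exceed $1$. Hence pairs at distance two are routed, and every non-neighbor costs a sender at least $1$.

*Social Cost.* Forwarding fees cancel in the sum of all costs, so this sum is at least $\alpha|E|$.

*Stability.* A graph is *stable at $\alpha$* if it is the graph of a pure, possibly weak, Nash equilibrium at price $\alpha$ for some $k\ge1$. Our bounds therefore cover changes in any of $F_B$, $f_0$ and $k$.

*Notation.* Let $m=|E|/N^2$. Let $P$ be the set of ordered pairs of distinct non-adjacent nodes, and let $S_u=\{v:(u,v)\in P\}$. We write $\operatorname{cod}(s,t)$ for the number of common neighbors of $s$ and $t$.

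Given an orientation of $G$, let $\operatorname{out}(s,t)$ be the number of nodes $u$ with $s\to u$ and $t\to u$. The *retained revenue* of the orientation is
$$J=\frac1{N^2}\sum_{(s,t)\in P}\frac{\operatorname{out}(s,t)}{\operatorname{cod}(s,t)},\qquad\text{where } 0/0:=0 .$$
When every channel points away from its owner, $N^2J$ is the revenue earned on two-hop paths whose intermediary paid for neither channel.

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Channel Creation Game at Two Prices

After some basic facts, we construct equilibria with wide windows. We then turn to arbitrary networks. At the lower price nobody may gain by opening channels (Section 3.3), and at the higher price nobody may gain by closing them (Section 3.4). The retained revenue connects the two conditions (Section 3.5).

### 3.1 Basic Properties

**Lemma 1.** *Opening additional channels never lowers a node's revenue and never raises the cost of its payments. In an equilibrium at price $\alpha$, every channel has exactly one owner, and every routed pair satisfies $\operatorname{dist}(s,t)-1\le\alpha$.*

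*Proof.* If $u$ adds channels, no distance grows, and every new path passes through $u$. So routed pairs stay routed, and the share of $u$ in each of them does not decrease. A second owner of a channel would gain by dropping it. If a routed pair had $\operatorname{dist}(s,t)-1>\alpha$, then $s$ would gain by opening a channel to $t$. ∎

### 3.2 Complete multipartite graph

Split the nodes into $r$ parts whose sizes $n_1,\dots,n_r$ differ by at most one, and number the nodes of each part consecutively. Any two nodes in different parts share a channel. If their numbers have equal parity, the owner is the node whose part has the smaller index. Otherwise the owner is the other node.

**Theorem 1.** *Let $r\ge2$, $N\ge2r$ and $k\ge1$. This strategy combination is a Nash equilibrium whenever*
$$\frac r{r-1}\le\alpha\le\frac{2r+1}{2r-2}-\frac9N .$$

*Proof.* Fix a node $u$, lying in part $h$. For $j\ne h$, let $i_j$ be the number of nodes of part $j$ that own a channel to $u$. By construction $i_j\ge(n_j-1)/2$. Put $i_h=0$.

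Suppose that after a deviation $u$ has $z_j$ neighbors in part $j$. Then $0\le z_h\le n_h-1$, and $i_j\le z_j\le n_j$ for $j\ne h$.

The graph $G-u$ has diameter at most two, so $u$ earns only from pairs of its neighbors in a common part. Such a pair in part $j$ has $D_j$ common neighbors, where $D_h=N-n_h+1$ and $D_j=N-n_j$ for $j\neq h$. Hence the cost of $u$ is at least
$$N-1-\alpha\sum_j i_j+\sum_j g_j(z_j),\qquad g_j(z)=(\alpha-1)z-\frac{z(z-1)}{D_j}.$$
Equality holds for the prescribed strategy, where $z_h=0$ and $z_j=n_j$ for $j\ne h$. Each $g_j$ is concave, so it suffices to compare the two endpoints of its range.

We have $g_h(0)\le g_h(n_h-1)$, because $n_h\le N/r+1$ gives
$$\frac{n_h-2}{N-n_h+1}\le\frac1{r-1}\le\alpha-1 .$$
For $j\ne h$ we have $g_j(n_j)\le g_j(i_j)$, because $n_j\ge N/r-1$ gives
$$\frac{n_j+i_j-1}{N-n_j}\ge\frac32\cdot\frac{n_j-1}{N-n_j}\ge\frac3{2(r-1)}\cdot\frac{N-2r}{N+2}\ge\frac3{2(r-1)}-\frac9N\ge\alpha-1 .$$
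So no deviation lowers the cost of $u$. ∎

The window is wide because revenue is quadratic in the number of neighbors. A node that closes the half of its channels that it owns loses three quarters of its revenue.

For $r=2$ the window is $[2,\ 5/2-9/N]$. Every fixed price in $(1,7/4)$ lies in the window of some $r\ge3$ once $N$ is large. These prices are not reached by the bipartite family of [1].

### 3.3 Opening channels

We first let a node become a hub. The resulting inequalities do not depend on who owns the channels.

**Lemma 2.** *Let $G$ be stable at $\alpha\le N/10$. Then the following hold.*

*(a)* $\displaystyle\sum_{(s,t)\in P}\frac1{\operatorname{cod}(s,t)+1}\le\frac{\alpha|P|}{N-1-\alpha}\le2\alpha N.$

*(b) There are numbers $L_u\ge0$ with $\sum_uL_u\le2\alpha^2N$ such that every node $u$ satisfies*
$$\sum_{s\in S_u}\frac{N-1}{\deg s+1}\le\alpha|S_u|+L_u .$$

*(c)* $(\alpha+2)\,m\ge1-4\alpha/N$.

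*Proof.* Let $P_0\subseteq P$ be the set of pairs with no common neighbor, and let $L_u$ be the revenue of $u$ from these pairs. By Lemma 1, $\sum_uL_u\le\alpha|P_0|$. Let $P_u\subseteq P$ be the set of pairs that do not contain $u$ and of which $u$ is not a common neighbor.

Let $u$ add channels to all of $S_u$. It pays $\alpha|S_u|$ and saves at least $|S_u|$. Its revenue from pairs of its old neighbors is unchanged. In place of $L_u$ it now earns $1/(\operatorname{cod}(s,t)+1)$ from every pair in $P_u$. The deviation is not profitable, so
$$\sum_{(s,t)\in P_u}\frac1{\operatorname{cod}(s,t)+1}\le(\alpha-1)|S_u|+L_u. \tag{1}$$

(a) A pair $(s,t)\in P$ lies in $P_u$ for exactly $N-2-\operatorname{cod}(s,t)$ nodes $u$. Summing (1) over $u$ and adding $|P|$ to both sides gives
$$\sum_P\frac{N-1}{\operatorname{cod}+1}\le\alpha|P|+\alpha|P_0| .$$
Since $|P_0|\le\sum_P1/(\operatorname{cod}+1)$, part (a) follows. In particular $|P_0|\le2\alpha N$.

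(b) The bound on $\sum_u L_u$ follows from the bound on $|P_0|$. In (1), keep only the pairs with $s\in S_u$ and $t\in S_s\setminus\{u\}$. Each $s$ has $N-2-\deg s$ such pairs, and each of them has $\operatorname{cod}(s,t)\le\deg s$. Now add $|S_u|$ to both sides.

(c) An ordered induced path $(s,u,t)$ is determined by the edge $\{s,u\}$ and the node $t$. Hence $\sum_P\operatorname{cod}\le N|E|$. By (a) and the Cauchy–Schwarz inequality,
$$\sum_P(\operatorname{cod}+1)\ge\frac{|P|(N-1-\alpha)}{\alpha}.$$
Thus $\alpha|E|\ge|P|(1-3\alpha/N)\ge|P|-3\alpha N$. Substituting $|P|=N^2-N-2|E|$ gives (c). ∎

### 3.4 Closing channels

Next we let a node close almost all of its channels. To keep its own payments cheap, it connects to a few well-chosen nodes instead.

**Lemma 3.** *If $G$ is stable at $\beta\le N/10$, then some node $w$ is within distance $5$ of every node.*

*Proof.* Suppose first that $\beta\ge3$. By Lemma 2(a), some node $w$ has at least $N-2\beta$ nodes within distance $2$. A node $v$ with $\operatorname{dist}(v,w)\ge6$ pays at least $3$ for each of them. After opening a channel to $w$, it pays at most $2$ for each. It would save at least $N-2\beta>\beta$, so no such $v$ exists.

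Now suppose that $\beta<3$. By Lemma 2(c), some node $w$ has two neighbors $s_1,s_2$. Assume $\operatorname{dist}(w,v)\ge4$. Routed pairs have distance at most $3$ by Lemma 1, so $w$ earns nothing from the four pairs $(s_j,v)$ and $(v,s_j)$. By opening a channel to $v$, it becomes their only common neighbor and gains $4>\beta$. So again no such $v$ exists. ∎

**Lemma 4.** *In an equilibrium at price $\beta\le N/10$, orient every channel away from its owner. Then*
$$(\beta+1)\,m+J\le1+O\big(\sqrt{\beta/N}\big).$$

*Proof.* Take $w$ from Lemma 3 and a set of nodes $D\ni w$. Let $R$ be the set of nodes that are neither in $D$ nor adjacent to $D$. Let $F\subseteq E$ consist of a breadth-first tree rooted at $w$, together with one edge into $D$ for each node outside $D\cup R$. Then $|F|\le2N$.

Let a node $u$ close all of its channels outside $F$ and open channels to $D\setminus\{u\}$. All edges of $F$ survive. So $u$ is at distance $1$ from its in-neighbors, at most $2$ from all nodes outside $R$, and at most $6$ from those in $R$. It still earns $1/\operatorname{cod}(s,t)$ from every pair $(s,t)\in P$ of its in-neighbors.

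No node gains from this deviation. Summing over $u$, we get
$$\beta|E|\le\beta\,(2N+N|D|)+\big(N^2-|E|+4N|R|\big)-N^2J,$$
that is,
$$(\beta+1)\,m+J\le1+\frac{\beta(|D|+2)}N+\frac{4|R|}N. \tag{2}$$
The choice $D=\{w\}$ gives $|E|\le6N^2/\beta$.

To choose $D$ better, we claim that if $|R|\ge8\beta$, then some node has at least $|R|^2/(192N)$ neighbors in $R$. Let $\Delta$ be the largest number of neighbors that a node has in $R$.

If the nodes of $R$ have average degree at least $N/4$, then $\Delta\ge|R|/4$, which suffices. Otherwise, the number $n_R$ of pairs $(s,t)\in P$ with $s\in R$ satisfies $n_R\ge|R|N/2\ge4\beta N$. Lemma 2(a) and Cauchy–Schwarz then give
$$2|E|\,\Delta\ \ge\sum_{(s,t)\in P,\ s\in R}\operatorname{cod}(s,t)\ \ge\ \frac{n_R^2}{2\beta N}-n_R\ \ge\ \frac{n_R^2}{4\beta N}\ \ge\ \frac{|R|^2N}{16\beta}.$$
The claim follows from $|E|\le6N^2/\beta$.

Start with $D=\{w\}$ and repeatedly add such a node, stopping after $\ell=\lceil\sqrt{N/\beta}\,\rceil$ steps or as soon as $|R|<8\beta$. Each step empties $R$ or increases $1/|R|$ by at least $1/(192N)$. We end with $|D|\le\ell+1$ and $|R|\le\max\{8\beta,\ 192N/\ell\}$. Substituting in (2) proves the lemma. ∎

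### 3.5 Retained revenue

By Lemma 4, a network can be stable at a high price only if its retained revenue is small. We now show that stability at a low price forces retained revenue, whoever owns the channels.

In this subsection $G$ is stable at a price $\alpha\le5$, $N\ge50$, and $G$ carries an *arbitrary* orientation. We write $A\lesssim B$ for $A\le B+O(1/N)$, and $A\approx B$ for $|A-B|=O(1/N)$. Our goal is to show $\Phi\gtrsim0$, where
$$\Phi=\left(\tfrac54\alpha+1\right)m+J-1 .$$

*Notation.* Let $d(s)$, $i(s)$ and $o(s)$ be the degree, in-degree and out-degree of $s$, each divided by $N$. For $(s,t)\in P$ put
$$c=\frac{\operatorname{cod}(s,t)}N,\qquad y=\frac{\operatorname{out}(s,t)}N,\qquad x=\alpha c .$$
Then $y\le\min\{c,o(s)\}$ and $c\le\min\{d(s),d(t)\}$.

We write $\mathbb E$ for the average over nodes, and $\langle f\rangle=N^{-2}\sum_{(s,t)\in P}f(s,t)$. Thus $J=\langle y/c\rangle$. The symbols $\langle f\rangle_+$ and $\langle f\rangle_-$ denote the same sum restricted to pairs with $x>1$ and with $x\le1$, respectively. Further, let
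$$p=\mathbb E\,d=2m,\qquad q=1-p,\qquad z=\alpha p,$$
$$\sigma=\mathbb E\,(d-p)^2,\qquad e=\langle d(s)-c\rangle,\qquad W=\alpha\langle c\rangle-q,$$
and let $\tau$ be $6/N^3$ times the number of triangles. Note that $\sigma,e,\tau\ge0$.

*Counting identities.* Counting non-neighbors gives $\langle1\rangle\approx q$ and $\langle c\rangle+e=\langle d(s)\rangle\approx pq-\sigma$. Counting paths with two edges gives $\langle c\rangle+\tau\approx p^2+\sigma$. Consequently,
$$W+\alpha e+\alpha\sigma\approx q(z-1), \tag{3}$$
$$\tau\approx e+2\sigma+p(2p-1), \tag{4}$$
$$2\langle c\rangle+e+\tau\approx p. \tag{5}$$

**Lemma 5.** *The following hold.*

*(a) $\langle(x-1)^2/x\rangle_+\lesssim W$. Moreover, $W\gtrsim0$ and $z\ge1-O(N^{-1/2})$.*

*(b) $\langle\alpha d(s)-1\rangle_+\lesssim W+2\alpha e$.*

*(c) $\langle y\rangle\gtrsim\mathbb E\,i^2-\tau/3$.*

*Proof.* (a) Put $\hat x=x+\alpha/N$. Lemma 2(a) gives $\langle1/\hat x\rangle\lesssim q$. The function $(x-1)^2/x$ is nonnegative for $x>0$ and increasing for $x\ge1$. Hence
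$$\Big\langle\frac{(x-1)^2}x\Big\rangle_+\le\Big\langle\frac{(\hat x-1)^2}{\hat x}\Big\rangle=\langle\hat x\rangle-2\langle1\rangle+\langle1/\hat x\rangle\lesssim W .$$
So $W\gtrsim0$, and (3) gives $q(z-1)\gtrsim0$. If $z<1$, then $1-z\le q$ because $z\ge p$. Therefore $(1-z)^2\le q(1-z)=O(1/N)$.

(b) Apply Lemma 2(b) to a node $s$. Use $1/\xi\ge2\alpha-\alpha^2\xi$ with $\xi=(\deg t+1)/(N-1)\le d(t)+3/N$. This yields
$$\sum_{t\in S_s}\big(1/\alpha-d(t)\big)\le3+L_s. \tag{6}$$
The right-hand sides are nonnegative and sum to $O(N)$.

We bound $\langle1/\alpha-c\rangle_-$ by splitting on the first node $s$ of the pair.

- If $d(s)>1/\alpha$, then $1/\alpha-c\le d(s)-c$. These nodes contribute at most $\langle d(s)-c\rangle_-$.
- If $d(s)\le1/\alpha$, then *all* pairs $(s,t)\in P$ have $x\le1$. Write $1/\alpha-c=(1/\alpha-d(t))+(d(t)-c)$. By (6), these nodes contribute at most $O(1/N)+\langle d(t)-c\rangle$. By symmetry, $\langle d(t)-c\rangle=e$.

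It follows that
$$\langle x-1\rangle_+=\langle x-1\rangle+\langle1-x\rangle_-\lesssim W+\alpha e+\alpha\langle d(s)-c\rangle_- .$$
Adding $\alpha\langle d(s)-c\rangle_+$ to both sides gives (b).

(c) The number $N^3\langle y\rangle$ counts the triples $(u,s,t)$ in which $s$ and $t$ are distinct non-adjacent in-neighbors of $u$. Without the non-adjacency condition there are $N^3\,\mathbb E\,i^2-|E|$ such triples. In each triangle at most one node receives both of its edges, so each triangle excludes at most two triples. ∎

The next lemma is the central estimate. The obstacle is that the pairs counted by $\langle y\rangle$ might have many common neighbors, and so yield little revenue to each. Parts (a) and (b) limit this effect.

**Lemma 6.** *If $\alpha\le11/3$, then*
$$\Phi\gtrsim\frac{(1-2p)(4-3z)}8+\frac{\alpha\tau}6 .$$

*Proof.* Let $b(s)=o(s)-d(s)/2$, so that $i=d/2-b$ and $\mathbb E\,b=0$. For a pair with $x\le1$ we have $\alpha y-y/c\le0$. For a pair with $x>1$,
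$$\alpha y-\frac yc=\alpha y\,\frac{x-1}x\le\frac{\alpha d(s)}2\cdot\frac{x-1}x+\alpha b(s)\,\frac{x-1}x\le\frac{\alpha d(s)-1}2+\frac{(x-1)^2}x+\frac{\alpha^2b(s)^2}4 .$$
The first inequality uses $y\le o(s)$. The second uses $\alpha d(s)\ge x$, the bound $\alpha b(x-1)\le(x-1)^2+\alpha^2b^2/4$, and $x>1$.

If $s$ is the first node of a pair with $x>1$, then $d(s)>1/\alpha$, so $s$ has fewer than $(1-1/\alpha)N$ non-neighbors. Hence
$$\frac{\alpha^2}4\langle b(s)^2\rangle_+\le\frac{\alpha(\alpha-1)}4\,\mathbb E\,b^2\le\frac{2\alpha}3\,\mathbb E\,b^2 .$$
Summing over all pairs and applying the three parts of Lemma 5, we obtain
$$J\gtrsim\alpha\Big(\mathbb E\,i^2-\tfrac23\,\mathbb E\,b^2-\frac\tau3-e\Big)-\frac32W .$$

Put $a=(d-p)/2$. Then $\mathbb E\,i^2=p^2/4+\mathbb E\,(a-b)^2$, and
$$(a-b)^2-\tfrac23b^2=\tfrac13(3a-b)^2-2a^2\ge-2a^2 .$$
Thus $\mathbb E\,i^2-\frac23\mathbb E\,b^2\ge p^2/4-\sigma/2$. We eliminate $W$ by (3), and then $\sigma+e/2$ by (4):
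$$J\gtrsim\alpha\Big(\frac{p^2}4-\frac\tau3+\sigma+\frac e2\Big)-\frac32q(z-1)\approx\frac{z(2-3p)}4-\frac32(1-p)(z-1)+\frac{\alpha\tau}6 .$$
Finally, $\Phi=J+5z/8+p/2-1$, and
$$\frac{z(2-3p)}4-\frac32(1-p)(z-1)+\frac{5z}8+\frac p2-1=\frac{(1-2p)(4-3z)}8 .$$
This proves the lemma. ∎

**Lemma 7.** *There is an absolute constant $\kappa>0$ such that, for all $\alpha\le5$,*
$$\Phi\gtrsim\kappa\,\big(|2p-1|+\tau\big).$$

*Proof.* We may assume that $N$ exceeds any absolute constant. Since $|2p-1|+\tau\le2$, a positive constant lower bound on $\Phi$ suffices. We distinguish four cases.

**(Case A)** $\alpha>11/3$. By $W\gtrsim0$ and (5), we have $q\lesssim\alpha\langle c\rangle\lesssim\alpha m-\alpha\tau/2$. Hence $\tau/3\le\alpha\tau/2\lesssim(\alpha+2)m-1$. Since $c\le1$, Lemma 5(c) gives $J\ge\langle y\rangle\gtrsim m^2-\tau/3$. Lemma 2(c) gives $m\gtrsim1/7$. Therefore
$$\Phi\gtrsim m\Big(m+\frac\alpha4-1\Big)\gtrsim\frac17\Big(\frac17-\frac1{12}\Big).$$

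In the remaining cases $\alpha\le11/3$.

**(Case B)** $z\ge1.32$. Using $J\ge0$ and $p\ge3z/11$, we get $\Phi\ge z\,(5/8+3/22)-1\ge1/200$.

**(Case C)** $z<1.32$ and $p\le1/2$. Lemma 6 gives $\Phi\gtrsim(1-2p)/200+\tau/6$.

**(Case D)** $p>1/2$. Lemma 6 and (4) give
$$\Phi\gtrsim\frac{(2p-1)(13z-12)}{24}+\frac{\alpha(e+2\sigma)}6\ge\frac{2p-1}{48}+\frac{e+2\sigma}6 ,$$
where $13z-12\ge1/2$ for large $N$ by Lemma 5(a). This suffices, since $\tau\lesssim e+2\sigma+(2p-1)$ by (4). ∎

### 3.6 The widest window

We now combine the two prices, allowing the networks at the two prices to differ.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $1<\alpha\le\beta$. Let $G$ and $G'$ be graphs on the same $N$ nodes, stable at $\alpha$ and at $\beta$ respectively, whose edge sets satisfy $|E\triangle E'|\le\delta|E|$. Put $\varepsilon=\sqrt\delta+\sqrt{\beta/N}$. Then*
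$$(1-K\varepsilon)\,\beta\le\min\left\{\tfrac54\alpha,\ \alpha+1,\ 2\alpha-1\right\}.$$

*Proof.* By taking $K$ large we may assume that $\varepsilon$ is below any absolute constant. In particular $\beta\le N/50$. Note also that $N^{-1/2}\le\varepsilon$.

Primed quantities refer to $G'$, oriented away from the owners in an equilibrium at price $\beta$. Since $m'\ge(1-\delta)m$, Lemma 4 gives
$$(\beta+1)\,m+J'\le1+O(\varepsilon). \tag{7}$$
With $J'\ge0$ and Lemma 2(c), this yields $\beta\le(1+O(\varepsilon))(\alpha+1)$. For $\alpha>5$ the term $\alpha+1$ is the smallest of the three, and we are done.

So let $\alpha\le5$. Lemma 5(a) gives $2\alpha m\ge1-O(\varepsilon)$. Hence (7) yields $\beta\le2\alpha-1+O(\varepsilon)$.

For the remaining bound, orient the edges of $E\cap E'$ as in $G'$, and the other edges of $G$ arbitrarily. We claim that $J\le J'+O(\sqrt\delta)$.

The at most $\delta N^2$ pairs in $P\setminus P'$ contribute at most $\delta$ to $J$. For $(s,t)\in P\cap P'$, let $\rho$ be the number of edges of $E\triangle E'$ at $s$ plus the number at $t$. Then $\sum\rho\le2\delta N^3$, and both $|\operatorname{out}-\operatorname{out}'|$ and $|\operatorname{cod}-\operatorname{cod}'|$ are at most $\rho$.

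Put $\theta=\operatorname{out}/\operatorname{cod}$ and $\theta'=\operatorname{out}'/\operatorname{cod}'$, both in $[0,1]$. Then
$$(\theta-\theta')\operatorname{cod}=(\operatorname{out}-\operatorname{out}')+\theta'(\operatorname{cod}'-\operatorname{cod})\le2\rho .$$
Since $\theta=0$ when $\operatorname{cod}=0$, in all cases
$$\theta-\theta'\le\min\Big\{1,\frac{4\rho}{\operatorname{cod}+1}\Big\}\le2\sqrt{\frac\rho{\operatorname{cod}+1}} .$$
By Cauchy–Schwarz and Lemma 2(a), these terms sum to at most $2\sqrt{2\delta N^3\cdot2\alpha N}=O(\sqrt\delta\,N^2)$. This proves the claim.

Thus (7) also holds with $J$ in place of $J'$. By the definition of $\Phi$, it then reads
$$\Big(\beta-\frac54\alpha\Big)m+\Phi\le O(\varepsilon). \tag{8}$$
Lemma 7 gives $\Phi\ge-O(1/N)$, and Lemma 2(c) gives $m\ge1/8$. Hence $\beta\le\frac54\alpha+O(\varepsilon)$. ∎

**Corollary 1.** *Let $5/2\le\beta_N=o(N)$. Consider all graphs on $N$ nodes and all prices $1<\alpha\le\beta\le\beta_N$ such that the graph is stable at both. The supremum of $\beta/\alpha$ tends to $5/4$ as $N\to\infty$.*

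*Proof.* Use Theorem 1 with $r=2$ and Theorem 2 with $\delta=0$. ∎

Opening or closing a channel takes an on-chain transaction. So Theorem 2 also bounds from below the cost of adapting to a new price.

**Corollary 2.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\alpha>1$, $0<\eta\le1$ and $(5/4+\eta)\,\alpha\le\beta\le\kappa_0\eta^2N$. If $G$ is stable at $\alpha$ and $G'$ is stable at $\beta$ on the same nodes, then*
$$|E\triangle E'|\ge\kappa_0\eta^2|E|=\Omega(\eta^2N^2/\alpha).$$

*Proof.* We may assume $K\ge1$. Take $\kappa_0=(6K)^{-2}$. Lemma 2(c) gives $|E|=\Omega(N^2/\alpha)$. For $\delta=|E\triangle E'|/|E|$, Theorem 2 gives $K\varepsilon\ge\eta/3$. Since $\sqrt{\beta/N}\le\eta/(6K)$, we get $\sqrt\delta\ge\eta/(6K)$. ∎

Finally, the example of Section 3.2 is essentially the only extremal one.

**Theorem 3.** *Consider a sequence of graphs with $N\to\infty$, each stable at two prices $1<\alpha\le\beta=o(N)$, such that $\beta/\alpha\to5/4$. Then $\alpha\to2$, and the graphs differ from balanced complete bipartite graphs in $o(N^2)$ edges. In the corresponding equilibria at price $\beta$, all but $o(N)$ nodes own $N/4+o(N)$ channels.*

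*Proof.* The term $\alpha+1$ in Theorem 2 shows that $\alpha\le5$ eventually. Orient the edges by ownership at price $\beta$. By (8) and Lemma 7, we have $\Phi\to0$, $p\to1/2$ and $\tau\to0$. By (4), also $e\to0$ and $\sigma\to0$.

On average over $u$, the neighborhood of $u$ spans $\tau N^2/2$ edges and $S_u$ spans $eN^2/2$ edges. So there is a node $u$ of degree $N/2+o(N)$ for which both sets span $o(N^2)$ edges. As $|E|=N^2/4+o(N^2)$, all but $o(N^2)$ of the pairs between these two sets are edges. This proves the claim on the graph.

Next, $\langle|c-1/2|\rangle\le e+\sqrt\sigma+|p-1/2|\to0$. Since $0\le y/c\le1$, we have $y/c\ge2y-|2c-1|$. Lemma 5(c) and $\mathbb E\,i=m\to1/4$ give
$$J\ge\frac18+2\,\mathbb E\,(i-1/4)^2-o(1),$$
and therefore
$$\Phi\ge\frac5{16}(\alpha-2)+2\,\mathbb E\,(i-1/4)^2-o(1).$$
Lemma 5(a) gives $\alpha\ge2-o(1)$. Hence $\alpha\to2$ and $\mathbb E\,(i-1/4)^2\to0$. A node owns $(d-i)N$ channels and $\sigma\to0$, which gives the claim on ownership. ∎

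## 4 Related Work

The game is due to Avarikioti, Scheuner and Wattenhofer [1]. We use two ideas from their analysis: the deviation in which a node becomes a hub, and the reduction of concave cost functions to corner cases.

The closest later work is [2], which gives separate weights to revenue and to payment costs. For equal weights it is our game without the on-chain option, up to scaling and an additive constant. Theorem 8 of [2] states a necessary and sufficient condition for a complete bipartite graph to be stable. For equal weights and equal sides, this condition requires $\alpha\le2+O(1/N)$. Its proof lets one side own all channels, and treats ownership as irrelevant when the sides are equal. The proof of our Theorem 1 applies unchanged in that model, so the condition is not necessary when ownership is shared.

Avarikioti, Lizurej, Michalak and Yeo [3] analyze the star, the path and the circle under degree-dependent demand. The stability windows in [1–3] all concern prescribed topologies. We know of no earlier bound on the window of an arbitrary network in this game.

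In the network creation game of Fabrikant et al. [4], nodes earn no revenue, and the star is an equilibrium for every edge price of at least $1$. The limit of $5/4$ therefore has no counterpart in that game. The deviation in which a node keeps its edges of a breadth-first tree and links to the root is due to Albers et al. [5]. Lemma 4 adds to it a greedily chosen, nearly dominating set and the retained revenue. The inequality $\tau\gtrsim p(2p-1)$ contained in (4) is Goodman's triangle bound [6].

Payments to intermediaries also appear in models of structural holes. Goyal and Vega-Redondo [7] find that they lead to a star. Kleinberg, Suri, Tardos and Wexler [8] reward the intermediaries of two-hop paths. In their model they construct complete multipartite equilibria and prove that equilibria are dense. These results are precedents for the graphs in Theorem 1 and for Lemma 2(c).

## 5 Conclusion

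The thin windows of the known bipartite equilibria are not forced by the game. Sharing the purchase of channels gives a network that stays stable while the blockchain fee rises by almost 25%. With homogeneous payments, a fixed fee, and prices above $1$ and $o(N)$, no network does asymptotically better. A rise by any larger fixed factor forces a constant fraction of the channels to change.

We have not determined the widest window at every starting price. For example, at $\alpha=r/(r-1)$ with fixed $r\ge3$, Theorem 1 asymptotically reaches $\beta-1=\frac32(\alpha-1)$, while Theorem 2 leaves room for a factor of up to $2$. Our upper bounds also do not cover non-homogeneous payment scenarios.
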